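\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Eh}{\mathcal{E}_h}
\newcommand{\Ef}{\mathcal{E}_f}
\newcommand{\tail}{\bar\Phi}
\newcommand{\eps}{\epsilon}

\title{A proof of Wyart's relation out of equilibrium\\ for Lipschitz jamming protocols in the perceptron}
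\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The small gaps and weak forces of jammed packings follow power laws whose exponents obey Wyart's relation $\alpha=1/(2+\theta)$. This relation has been obtained from a hypothesis of marginal mechanical stability, and from the equilibrium full replica-symmetry-breaking solution, where it is the identity $a+b=1$ of Parisi and Zamponi. Packings, however, are prepared out of equilibrium. We prove the relation out of equilibrium for the $N$-dimensional perceptron with Gaussian patterns and negative margin. Consider any protocol whose output is $o(N^{1/4})$-Lipschitz in the patterns and which, as $N\to\infty$, satisfies the constraints, balances forces of bounded mean square, and has at least $N$ contacts. We show that its limiting state is isostatic, that its cumulative gap and force distributions are bounded above and below by powers, and that the gap distribution is singular at contact. For small $k/N$, the $k$-th smallest gap equals $k/N$ times the $k$-th smallest force, up to an absolute constant factor. Hence, if either exponent exists, both do and $\alpha=1/(2+\theta)$. No scaling ansatz, optimality or marginality is assumed. We also prove that slow Langevin inflation is such a protocol at every density above $2$. The values of the exponents are not determined.
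\end{abstract}

\section{Introduction and motivation}

\subsection{Jamming exponents in and out of equilibrium}

A jammed packing of frictionless spheres has just enough contacts to be rigid. It also has many gaps that are nearly closed, with density $g(h)\sim h^{-\alpha}$, and few contacts that are nearly unloaded, with density $P(f)\sim f^{\theta}$. Wyart argued that stability against the opening of weak contacts requires $\alpha\ge1/(2+\theta)$, and proposed that packings saturate this bound~\cite{Wyart,LDW,MW}:
\begin{equation}\label{eq:wyart}
\alpha=\frac1{2+\theta}.
\end{equation}

The full replica-symmetry-breaking (fullRSB) solution of hard spheres in infinite dimension~\cite{CKPUZ} gives $\alpha\simeq0.41269$ and $\theta\simeq0.42311$. The same values appear in the negative spherical perceptron, the standard minimal model of this transition~\cite{FP,FPSUZ}. Parisi and Zamponi~\cite{PZ} proved that the fullRSB scaling equations imply an identity $a+b=1$ which is equivalent to Eq.~\eqref{eq:wyart}. A recent computer-assisted preprint~\cite{OAI} derives the exponents and Eq.~\eqref{eq:wyart} from the Gibbs measure of the perceptron at margin $-1$.

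These fullRSB results describe equilibrium. Simulations instead use compression or energy minimization, which stop at a density that depends on the protocol. They nevertheless find the same critical behavior~\cite{FMZ}. Dynamical mean-field theory has not explained this~\cite{MZ,FMZ}. Moreover, as Urbani points out~\cite[Sec.~2.5]{Urbani}, solving one dynamics would not explain why the choice of dynamics is irrelevant. Parisi and Zamponi close their paper with a related question: how much of the fullRSB structure follows from mechanics alone?

We show that in the perceptron, force balance, the Maxwell count and Lipschitz dependence on the disorder already imply criticality and Eq.~\eqref{eq:wyart}.

\subsection{Statement and strategy of the proof}

Let $\xi$ be an $M\times N$ matrix of independent standard Gaussians, with $M/N\to\varphi\in(0,\infty)$, and let $G=\xi/\sqrt N$. A configuration $x\in\Real^N$ with $|x|^2\simeq N$ has gaps $h=Gx-\sigma\mathbf 1$, where $\sigma<0$ is the margin. It is jammed when $h\ge0$ and there are forces $f\ge0$, carried by the closed gaps, such that $G^Tf=-x$. The last equation also fixes the unit of force. We record gaps and forces in the single vector $w=h-f$.

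For random vectors of either dimension we write $\langle u,u'\rangle=N^{-1}\E[u\cdot u']$, with norm $\|\cdot\|$. The symbol $|\cdot|$ is the Euclidean norm. We also regard a random vector in $\Real^M$ as a scalar function of the disorder and the constraint index $\mu$, with each index given weight $1/N$. The resulting measure, of total mass $M/N$, is denoted by $\bP$, and its integral by $\bE$.

\begin{definition}
A \emph{jamming protocol} is a sequence of maps $\xi\mapsto(x,w)\in\Real^N\times\Real^M$, defined for infinitely many $N$, with Euclidean Lipschitz constant $L=o(N^{1/4})$, such that $h=\max(w,0)$ and $f=\max(-w,0)$ satisfy:
\begin{enumerate}\itemsep0pt
\item[(J1)] $\|x\|\to1$, and $\|f\|$ is bounded;
\item[(J2)] $\|Gx-\sigma\mathbf 1-h\|\to0$ for some $\sigma<0$ (the constraints hold);
\item[(J3)] $\|G^Tf+x\|\to0$ (force balance);
\item[(J4)] the law of $w$ under $\bP$ converges weakly to a measure $\nu$ with $\nu((-\infty,0])\ge1$ (the Maxwell count).
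\end{enumerate}
\end{definition}

Any random seed of the protocol is frozen. The Lipschitz condition is the usual stability assumption in the theory of random optimization~\cite{HS}. Once the operator norm of $G$ is truncated, it holds for a fixed number of steps of gradient descent, Langevin dynamics or approximate message passing. Since $L$ may diverge, the definition includes the order of limits of dynamical mean-field theory, in which $N\to\infty$ first and time afterwards.

Define the cumulative distributions of gaps and forces, and their quantiles, by
\begin{gather*}
\cG(u)=\nu((0,u]),\qquad \cP(u)=\nu([-u,0)),\\
\mathsf h(q)=\inf\{u:\cG(u)\ge q\},\qquad \mathsf f(q)=\inf\{u:\cP(u)\ge q\}.
\end{gather*}
Thus $\mathsf h(k/N)$ is the $k$-th smallest positive gap and $\mathsf f(k/N)$ is the $k$-th smallest force.

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $\alpha_0>0$ such that every jamming protocol has the following properties.
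\begin{enumerate}\itemsep0pt
\item[(i)] The state is isostatic: $\nu((-\infty,0))=1$. Moreover $\nu$ has no atoms.
\item[(ii)] For all small $q>0$,
\[
C^{-1}\,q\,\mathsf f(q)\;\le\;\mathsf h(q)\;\le\;C\,q\,\mathsf f(q).
\]
\item[(iii)] For all small $u>0$, $\ u^{1-\alpha_0}\le\cG(u)\le u^{\alpha_0}$ and $\ u^{1/\alpha_0}\le\cP(u)\le u^{\alpha_0}$.
\item[(iv)] If one of the laws $\cG(u)=u^{1-\alpha+o(1)}$ and $\cP(u)=u^{1+\theta+o(1)}$ holds as $u\to0$, then so does the other, with $\alpha=1/(2+\theta)$.
\end{enumerate}
\end{theorem}

How small $q$ and $u$ must be depends on the protocol. The constants depend on neither the protocol, the density nor the margin. Part (iii) shows in particular that no such protocol can produce a jammed state with a bounded density of gaps, or with forces bounded away from zero.

The hypotheses are met by a standard dynamics. Let $x$ inflate against soft constraints at pressure $\Pi$ and temperature $T$:
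\begin{equation}\label{eq:langevin}
\cH(x)=\frac{|(\mathbf 1+Gx)_-|^2}{2\Pi}-\frac{|x|^2}2,\qquad
dx=-\nabla\cH\,ds+\sqrt{2T}\,dB,\qquad x(0)\sim\mathcal N(0,I),
\end{equation}
where $y_\pm=\max(\pm y,0)$. Put $w=(\mathbf 1+Gx)_+-\Pi^{-1}(\mathbf 1+Gx)_-$.

\begin{theorem}\label{thm:langevin}
Let $\varphi>2$, and let $\Pi$, $T$ and the duration $s_*$ depend on $N$ so that
\[
\Pi\to0,\qquad 0<T\le\Pi^9,\qquad \Pi T^2s_*\to\infty,\qquad s_*=o(\Pi\log N).
\]
Choose the time $s$ outside a vanishing fraction of $[0,s_*]$, and then the initial condition and noise outside a set of vanishing probability. Every subsequence has a further subsequence along which $(x(s),w(s))$, modified on an event of vanishing probability and multiplied by a positive constant, is a jamming protocol.
\end{theorem}

One admissible choice is $\Pi=(\log N)^{-1/25}$, $T=\Pi^9$, $s_*=\Pi^{-20}$.

The proof of Theorem~\ref{thm:main} has four steps.
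\begin{enumerate}\itemsep0.3em
\item \textbf{Three relations (Sec.~\ref{sec:three}).}
We hide a small part of the disorder. The positions then fluctuate by $d$ and the forces by $t$. Mechanical equilibrium gives a bound on the gap fluctuations, a bound on the force fluctuations, and the value of their covariance.

\item \textbf{One scale (Sec.~\ref{sec:one}).}
The Maxwell count nearly saturates both bounds. Gaps and forces must therefore fluctuate as Gaussians, up to a total error of order $\lambda=d/t$. A Gaussian fluctuation would make a small gap or force negative, so this limits their number.

\item \textbf{Growth across scales (Sec.~\ref{sec:growth}).}
Gaussian tails couple each scale to the larger ones. We control them by two recursions, first for gaps and then for forces.

\item \textbf{Contact changes (Sec.~\ref{sec:changes}).}
The covariance is carried by the constraints that open or close. We deduce that their number is of order $\lambda N$. This gives $\cG(d)\asymp\cP(t)\asymp d/t$, from which the theorem follows in Sec.~\ref{sec:together}.
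\end{enumerate}
Theorem~\ref{thm:langevin} is proved in Sec.~\ref{sec:langevin}.

\subsection{Scope and earlier work}

We treat the perceptron with Gaussian patterns, not spheres, and we always send $N\to\infty$ before looking at small gaps. We do not prove that the exponents exist for every protocol, nor that they take the fullRSB values. Gradient descent without noise is covered only when it satisfies (J1)--(J4). The equilibrium state is not known to be the output of a jamming protocol, so Theorem~\ref{thm:main} does not contain the results of~\cite{OAI}.

The covariance in step 1 generalizes the integral $K$ built from the test function of Parisi and Zamponi (Remark~\ref{rem:PZ}). An equilibrium version of the estimate in step 4 appears in~\cite{OAI}, where the gaps and forces are governed by a variational problem. No such description is available for a general protocol.

Following a Lipschitz algorithm along a Brownian motion of the disorder is an idea from the work of Huang and Sellke~\cite{HS} and Huang, Sellke and Sun~\cite{HSS}. Our bound on gap fluctuations is a form of the budget constraint of~\cite{HSS}; see also Montanari and Zhou~\cite{MoZ}. Those works characterize attainable distributions of margins, without imposing force balance. Huang and Sellke~\cite{HS2} showed that stable algorithms cannot find gapped local optima of the Sherrington--Kirkpatrick model, a qualitative form of marginality. To our knowledge, Eq.~\eqref{eq:wyart} has not previously been proved for any out-of-equilibrium dynamics.

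\section{From mechanical equilibrium to three relations}\label{sec:three}

Fix a jamming protocol. Since $\nu$ is fixed, we may pass to subsequences freely. Replacing $w$ by $w-\delta_N\mathbf 1$, with a suitable $\delta_N\downarrow0$, preserves (J1)--(J4). We may therefore assume that $w\ne0$ almost everywhere and that $\bP(h=0)\to\nu((-\infty,0])$. Exactly one of $h$ and $f$ is then positive.

\subsection{Gaussian calculus}

Write $\partial_{\mu i}=\partial/\partial\xi_{\mu i}$. For $u$ with values in $\Real^N$ and $f$ with values in $\Real^M$, define
\[
(Vu)_\mu=\frac1{\sqrt N}\sum_i(\xi_{\mu i}-\partial_{\mu i})u_i,\qquad
(Wf)_i=\frac1{\sqrt N}\sum_\mu(\xi_{\mu i}-\partial_{\mu i})f_\mu .
\]
Gaussian integration by parts gives
\[
G=V+W^*,\qquad G^T=W+V^*,
\]
with adjoints taken for $\langle\cdot,\cdot\rangle$. Let $u^{(k)}$ be the Hermite component of $u$ of degree $k$. The operators $V$ and $W$ raise the degree by one.

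For a vector field $y$ on a Gaussian space one has~\cite[Sec.~1.3]{Nualart}
\begin{equation}\label{eq:skor}
\E\Big[\sum_j(\xi_j-\partial_j)y_j\Big]^2=\E|y|^2+\E\sum_{j,l}\partial_jy_l\,\partial_ly_j .
\end{equation}
The last term is at most $\E|\nabla y|^2$ in absolute value, where $|\nabla y|$ is the Hilbert--Schmidt norm. Applying this row by row and column by column gives
\begin{equation}\label{eq:iso}
\Big|\|Vu^{(k)}\|^2-\tfrac MN\|u^{(k)}\|^2\Big|\le\tfrac kN\|u^{(k)}\|^2,\qquad
\Big|\|Wf^{(k)}\|^2-\|f^{(k)}\|^2\Big|\le\tfrac kN\|f^{(k)}\|^2 .
\end{equation}
An $L$-Lipschitz map satisfies $\sum_kk\|u^{(k)}\|^2=N^{-1}\E|\nabla u|^2=O(L^2)$. The corrections in Eq.~\eqref{eq:iso} are therefore negligible whenever $L=o(\sqrt N)$.

\begin{lemma}\label{lem:v}
There is an $o(\sqrt N)$-Lipschitz map $v$, with $\|v\|$ bounded, such that $\|v-x-V^*f\|\to0$ and $\|v+Wf\|\to0$.
\end{lemma}

\begin{proof}
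Let $r=(1-N^{-1/2})^{1/2}$, let $\tilde\xi$ be an independent copy of $\xi$, and put
\[
f^\circ(\xi)=\tilde\E f(r\xi+N^{-1/4}\tilde\xi)=\sum_kr^kf^{(k)}.
\]
Then $\|f-f^\circ\|^2=O(L^2N^{-1/2})\to0$, so $\|V^*(f-f^\circ)\|\to0$ by Eq.~\eqref{eq:iso}. Integration by parts in $\tilde\xi$ gives
$V^*f^\circ=rN^{1/4}\,\tilde\E[\tilde G^Tf(r\xi+N^{-1/4}\tilde\xi)]$.
This has Lipschitz constant $O(N^{1/4}L)$. Take $v=x+V^*f^\circ$ and use (J3).
\end{proof}

Realize $\xi$ as the endpoint of a matrix Brownian motion $\xi(p)$, $0\le p\le1$, with filtration $\cF_p$. Write $u_p=\E[u\mid\cF_p]$. In statements about $\bP$, each $\cF_p$ also contains the index $\mu$. A \emph{fresh Gaussian} is a variable, possibly on an enlarged space, whose conditional law given $\cF_p$ is $\mathcal N(0,1)$.

\begin{lemma}\label{lem:gauss}
Let $u$ be $o(\sqrt N)$-Lipschitz with values in $\Real^N$ and with $\|u\|$ bounded. Let $p\le p_1$, both possibly depending on $N$, and suppose that $p_1\|u_{p_1}\|^2-p\|u_p\|^2\to s^2$. Then there is a fresh Gaussian $Z$ with $\|(Vu)_{p_1}-(Vu)_p-sZ\|\to0$.
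\end{lemma}

\begin{proof}
Let $u^\mu$ be the average of $u$ over row $\mu$, and let $\nabla_\mu$ be the gradient in that row. The Poincar\'e inequality and Eq.~\eqref{eq:skor} give
\[
\E|u-u^\mu|^2\le\E|\nabla_\mu u|^2,\qquad
\E\big((Vu)_\mu-G_\mu\cdot u^\mu\big)^2\le\tfrac2N\E|\nabla_\mu u|^2 .
\]
Since $\sum_\mu\E|\nabla_\mu u|^2=o(N^2)$, we may replace $(Vu)_\mu$ by $G_\mu\cdot u^\mu$. With $G(p)=\xi(p)/\sqrt N$, the increment becomes
\[
I=\big(G_\mu(p_1)-G_\mu(p)\big)\cdot u^\mu_{p_1}+G_\mu(p)\cdot(u^\mu_{p_1}-u^\mu_p).
\]

We use the two-copy argument of Diaconis and Freedman~\cite{DF}. Let $\tilde I$ be the same quantity for an independent continuation of the Brownian motion after time $p$. Given all other rows in both continuations, $(I,\tilde I)$ is a centered Gaussian pair. The variance of $I$ and the covariance are
\[
\tfrac1N\big[(p_1-p)|u^\mu_{p_1}|^2+p|u^\mu_{p_1}-u^\mu_p|^2\big]
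\quad\text{and}\quad
\tfrac pN(u^\mu_{p_1}-u^\mu_p)\cdot(\tilde u^\mu_{p_1}-u^\mu_p).
\]
Both concentrate, by the Poincar\'e inequality. For uniform $\mu$, their means tend to $s^2$ and $0$. So $(I,\tilde I)$ converges in law to two independent $\mathcal N(0,s^2)$ variables.

Testing on products $\chi(I)\chi(\tilde I)$ shows that the conditional law of $I$ given $\cF_p$ converges in probability to $\mathcal N(0,s^2)$. The second moment converges as well. The conditional quantile coupling now provides $Z$.
\end{proof}

\subsection{Scales}

Define
\[
d_N^2=\|x\|^2-p\|x_p\|^2,\qquad t_N^2=\|v\|^2-p\|v_p\|^2,\qquad \eps=1-p .
\]
Both $d_N$ and $t_N$ are continuous and nonincreasing in $p$, and both vanish at $p=1$. We parametrize $p$ by $\tau=d_N+t_N$, which we call the \emph{scale}. As functions of $\tau$, both are nondecreasing and $1$-Lipschitz. Along a subsequence they converge to continuous nondecreasing functions $d(\tau)$ and $t(\tau)$, and $d$ takes every value in $[0,1)$. At a fixed scale, $p$ and $\eps$ depend on $N$, while $d$ and $t$ do not.

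We write $o_N$ for a quantity that vanishes as $N\to\infty$ at a fixed scale. We write $o(1)$ for one that vanishes when $N\to\infty$ and then $d\downarrow0$. Constants in $O(\cdot)$ may depend on the protocol. Finally, let
\[
\cD(u,u')=\langle u-u_p,u'-u'_p\rangle=\sum_k(1-p^k)\langle u^{(k)},u'^{(k)}\rangle .
\]

\begin{proposition}\label{prop:three}
At every scale with $d\le1/2$ there are fresh Gaussians $Z$ and $Y$ such that
\begin{align}
\|h-h_p-dZ\|^2&\le d^2-\eps/2+o_N,\label{eq:r1}\\
\langle h_p,f_p\rangle=-\cD(h,f)&=d^2+O(\eps)+o_N,\label{eq:r2}\\
\|f-f_p-tY\|^2&\le(\varphi-1)t^2+2\cD(x,v)+O(\eps)+o_N.\label{eq:r3}
\end{align}
Moreover $\cD(f,f)\le t^2+o_N$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:gauss} with $p_1=1$ to $x$ and to $v$. Then $dZ$ approximates $Vx-(Vx)_p$, and $tY$ approximates $Vv-(Vv)_p$.

By (J2), the left side of Eq.~\eqref{eq:r1} is $\cD(W^*x,W^*x)+o_N$. The operator $W^*$ lowers the degree, so Eq.~\eqref{eq:iso} bounds this by $\cD(x,x)+o_N$. Also $\cD(x,x)=d_N^2-\eps\|x_p\|^2$ and $\|x_p\|^2\ge1-d^2-o_N$. This proves Eq.~\eqref{eq:r1}.

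Consecutive weights $1-p^k$ differ by at most $\eps$. Moving $V$ or $W$ from one argument of $\cD$ to the other, as its adjoint, therefore costs $O(\eps)$. By (J2) and (J3),
\[
\cD(h,f)=\cD(Gx,f)+o_N=\cD(x,G^Tf)+O(\eps)+o_N=-d^2+O(\eps)+o_N .
\]
Since $h\cdot f=0$, this is Eq.~\eqref{eq:r2}.

The operator $W$ raises the degree, so Eq.~\eqref{eq:iso} and Lemma~\ref{lem:v} give $\cD(f,f)\le\cD(v,v)+o_N\le t^2+o_N$. Up to $O(\eps)+o_N$ we also have
\[
\langle f-f_p,tY\rangle=\cD(f,Vv)=\cD(V^*f,v)=\cD(v-x,v)=t^2-\cD(x,v).
\]
Expanding the square proves Eq.~\eqref{eq:r3}.
\end{proof}

\section{Estimates at one scale}\label{sec:one}

From here to the end of Sec.~\ref{sec:together}, $c$ and $C$ denote positive absolute constants, with any other dependence shown as a subscript. Estimates are asserted for all scales with $d>0$ small enough, and then for $N$ large enough.

Let $\E_0$ and $\Prob_0$ denote conditioning on $\cF_p$. Split the constraints into those that are probably open and those that are probably closed:
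\[
\pi=\Prob_0(h=0),\qquad\cA=\{\pi\le\tfrac12\},\qquad\cB=\{\pi>\tfrac12\}.
\]
The mass of the constraints on which this guess fails is
\[
z=\bP(\cA,h=0)+\bP(\cB,h>0).
\]
Two runs of the protocol that share $\cF_p$ differ, on average, in between $zN$ and $2zN$ contacts.

We normalize the variables as follows; Lemma~\ref{lem:iso} will show that $t>0$:
\begin{align*}
H&=h/d,& m&=\E_0H,& R&=H-m-Z,& \Eh&=\bE[R^2;\cA]+\bE[H^2;\cB],\\
F&=f/t,& n&=\E_0F,& S&=F-n-Y,& \Ef&=\bE[S^2;\cB]+\bE[F^2;\cA].
\end{align*}
Put
\[
\lambda=d/t,\qquad\varrho=\cD(x,v)/(dt),\qquad\text{so that }|\varrho|\le1+o_N .
\]
The \emph{mirror image} of a statement exchanges gaps with forces and $\cA$ with $\cB$, leaving $\lambda$ unchanged. For a standard Gaussian $Z$ we write $\tail(r)=\Prob(Z>r)$ and $\psi(r)=\E(Z-r)_+^2$. For $r,r'\ge0$ one has $\psi(r+r')\le e^{-r'^2/2}\psi(r)$, and the same inequality holds for $\tail$.

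\subsection{Isostaticity}

\begin{lemma}\label{lem:iso}
We have $\nu((-\infty,0])=1$, and $z$, $\Eh$ and $\eps/d^2$ are $o(1)$. Moreover $t>0$, the quantities $\lambda$ and $\Ef$ are bounded, and
\begin{gather}
\bE R^2\le1+o_N,\qquad \bE S^2\le\varphi-1+2\varrho\lambda+o(\lambda),\qquad \bE[mn]=(1+o(1))\lambda,\label{eq:norm}\\
\bE[R^2;\cA]+\tfrac12\bE[H^2;\cB]\le\bP(\cA,h=0)+2\bE[HZ;\cB]+o_N,\label{eq:Bh}\\
\tfrac12\Ef\le z+2\bE[FY;\cA]+2\varrho\lambda+o(\lambda).\label{eq:Bf}
\end{gather}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:r1}, $\|h-h_p\|=O(d)$. The event $\cB$ is the best $\cF_p$-measurable guess of $\{h=0\}$. Comparing it with the guess $\{h_p\le\sqrt d\}$ gives
\[
z\le\bP(|h-h_p|>\sqrt d)+\bP(0<h\le2\sqrt d)=o(1).
\]
On $\cB$ we have $\Prob_0(H>0)\le\frac12$, so $m^2\le\frac12\E_0H^2$ by Cauchy--Schwarz. Hence
\[
\E_0R^2\ge1+\tfrac12\E_0H^2-2\E_0[HZ]\qquad\text{on }\cB .
\]
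Also $\bP(\cB)\ge\bP(h=0)-\bP(\cA,h=0)$. Inserting both bounds in Eq.~\eqref{eq:r1} gives Eq.~\eqref{eq:Bh}, with the additional nonnegative terms
\[
\big[\nu((-\infty,0])-1\big]+\frac{\eps}{2d^2}
\]
on the left. Cauchy--Schwarz, used twice, gives $\bE[HZ;\cB]=O(\Eh^{1/2}z^{1/4})$. So $\Eh$ and both additional terms are $o(1)$. The first of these terms does not depend on the scale, so it is zero.

Now Eq.~\eqref{eq:r2} gives $(1-o(1))d^2\le\|h-h_p\|\,\|f-f_p\|=O(dt)+o_N$. Thus $t>0$ and $\lambda$ is bounded. Since $\eps/t^2=o(\lambda^2)$, Eq.~\eqref{eq:norm} follows from Proposition~\ref{prop:three}.

The mirror image of the argument for Eq.~\eqref{eq:Bh}, together with $\bP(\cA)\ge\varphi-1-z-o_N$, gives Eq.~\eqref{eq:Bf}. That inequality bounds $\Ef$, because $\bE[FY;\cA]=O(\Ef^{1/2})$.
\end{proof}

\subsection{The covariance}

\begin{lemma}\label{lem:cov}
Let $0\le\tau_1<\tau$, with corresponding values $d_1,t_1$, and put $\varsigma=(1-t_1^2/t^2)^{1/2}$. There are fresh Gaussians $Z',Y'$ such that
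\begin{equation}\label{eq:cov}
\Big(1-\frac{d_1^2}{d^2}-o(1)\Big)\lambda\le\bE[F|Z'|;\cA]+\varsigma\,\bE[H|Y'|;\cB]+2\sqrt{\Eh\Ef}.
\end{equation}
Moreover $|\varrho|\le\varsigma+d_1/d+o(1)$, and $\lambda=o(1)$.
\end{lemma}

\begin{proof}
Let $p_1>p$ correspond to $\tau_1$, and write $U^\sharp=U_{p_1}-U_p$. The map $U\mapsto U^\sharp$ is an orthogonal projection that commutes with multiplication by $1_\cA$. Subtracting Eq.~\eqref{eq:r2} at the two scales shows that the left side of Eq.~\eqref{eq:cov} equals $-\bE[H^\sharp F^\sharp]$.

Use $H^\sharp=Z^\sharp+R^\sharp$ on $\cA$ and $F^\sharp=Y^\sharp+S^\sharp$ on $\cB$. The terms containing $R^\sharp$ and $S^\sharp$ are each at most $\sqrt{\Eh\Ef}$ in absolute value. The other two are $\bE[FZ^\sharp;\cA]$ and $\bE[HY^\sharp;\cB]$. By Lemma~\ref{lem:gauss}, up to $o_N$ in norm, $Z^\sharp=(1-d_1^2/d^2)^{1/2}Z'$ and $Y^\sharp=\varsigma Y'$. This proves Eq.~\eqref{eq:cov}.

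Next, $\cD(x,v)=\langle x^\sharp,v^\sharp\rangle+\langle x-x_{p_1},v-v_{p_1}\rangle$, and $\|v^\sharp\|^2=t^2-t_1^2+O(\eps)+o_N$. Cauchy--Schwarz gives the bound on $\varrho$.

Finally take $\tau_1=0$. The three terms on the right of Eq.~\eqref{eq:cov} are $O(z^{1/4})$, $O(\Eh^{1/2})$ and $O(\Eh^{1/2})$. So $\lambda=o(1)$.
\end{proof}

\subsection{Gaps and forces fluctuate as Gaussians}

The two bounds in Eq.~\eqref{eq:norm} have little slack in their sum. The following elementary inequality turns this into control of each constraint.

\begin{lemma}\label{lem:point}
Let $H,F\ge0$ be square integrable, with means $m,n$. Let $Z,Y$ be standard Gaussians on the same probability space, with any joint law. Put $R=H-m-Z$ and $S=F-n-Y$. If $\Prob(F=0)\ge\frac12$, then
\[
\E R^2+\E F^2\le CQ,\qquad Q=\E R^2+\E S^2-1+C_0mn,
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Since $H\ge0$, we have $\E R^2\ge\psi(m)$. Suppose first that $m\ge n$. From
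\[
2FY\le2(m+3)F+\tfrac12F^2+2(Y-m-3)_+^2
\]
we obtain
\[
\E S^2-1=\E F^2-n^2-2\E[FY]\ge\tfrac12\E F^2-3mn-6n-2\psi(m+3).
\]
Here $2\psi(m+3)\le\frac14\E R^2$. If $m\ge1$, then $6n\le6mn$. If $m<1$, then $6n\le\frac14\psi(1)+Cn^2\le\frac14\E R^2+Cmn$. So $Q\ge\frac12(\E R^2+\E F^2)$ for large $C_0$. This case did not use the hypothesis on $\Prob(F=0)$.

If $m<n$, the mirror argument gives $Q\ge\frac12(\E S^2+\E H^2)$. For small $c$ we have $\Prob(|n+Y|\le c(1+n))\le\frac14$. Hence
\[
\E S^2\ge\E[(n+Y)^2;F=0]\ge c'(1+n^2).
\]
The claim follows from $\E F^2\le3(\E S^2+n^2+1)$ and $\E R^2\le2\E H^2+2$.
\end{proof}

\begin{proposition}\label{prop:cost}
We have
\begin{equation}\label{eq:cost}
\Eh+\Ef\le C\lambda,\qquad \bE[\psi(m);\cA]+\bE[\psi(n);\cB]\le C\lambda .
\end{equation}
The measure $\nu$ has no atoms, and $t\to0$ as $d\downarrow0$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:point} conditionally on $\cA$, apply its mirror image on $\cB$, and integrate. By Eq.~\eqref{eq:norm},
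\[
\Eh+\Ef\le C\big(\bE R^2+\bE S^2-\varphi+C_0\bE[mn]+o_N\big)\le C'\lambda .
\]
The second bound follows from $\E_0R^2\ge\psi(m)$ and $\E_0S^2\ge\psi(n)$.

Let $w_0\in\Real$ and $\eta>0$, and suppose $|w-w_0|<\eta\min(d,t)$. On $\cA$, either $|R|\ge\eta$ or $Z$ lies in an $\cF_p$-measurable interval of length $4\eta$. The mirror statement holds on $\cB$. Hence $\nu(\{w_0\})\le2\varphi\eta+C\lambda/\eta^2$. Let $d\to0$ and then $\eta\to0$.

If $t$ stayed bounded away from zero, then $\bE n^2$ would be bounded. Since $\bP(\cB)=1+o(1)$, the quantity $\bE[\psi(n);\cB]$ would stay bounded away from zero. This contradicts $\lambda=o(1)$.
\end{proof}

This proves Theorem~\ref{thm:main}(i). It also shows that $d$ and $t$ are positive for every $\tau>0$, so small $d$, small $t$ and small $\tau$ are equivalent. Since $\nu$ has no atoms, the distribution function of $w$ converges uniformly. We use this below to pass between $\bP$ and $\nu$.

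\section{Growth across scales}\label{sec:growth}

Equation~\eqref{eq:cost} counts constraints with the weight $\psi$, which decays too fast to control all small gaps and forces. In this section we replace it by an exponential weight.

\subsection{Two counting lemmas}

\begin{lemma}\label{lem:count}
For $K\ge0$ and every nonincreasing $\chi:[0,\infty)\to[0,1]$,
\begin{align}
\bP(\cA,H\le K)&\le C\lambda+\bE[\tail(m-K-1);\cA],\label{eq:c1}\\
\bE[\chi(m+4);\cA]&\le C\lambda+C\,\bE[\chi(H);H>1].\label{eq:c2}
\end{align}
The mirror images also hold.
\end{lemma}

\begin{proof}
We have $\bP(\cA,|R|\ge1)\le C\lambda$. Suppose $|R|<1$. Then $H\le K$ forces $Z\le K+1-m$, which gives Eq.~\eqref{eq:c1}. The event $2<Z<3$, which has fixed conditional probability, forces $1<H<m+4$. This gives Eq.~\eqref{eq:c2}.
\end{proof}

\begin{lemma}\label{lem:z}
For $K\ge2$,
\[
z\le2\min\{\cG(8Kd),\cP(8Kt)\}+C\lambda/K^2+o_N .
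\]
\end{lemma}

\begin{proof}
We prove the bound with $\cP$; the other is its mirror image. First,
\[
\bP(\cA,F>0)\le\bP(\cA,0<F<8K)+\Ef/K^2 .
\]
It remains to bound $\Prob_0(F=0)$ on $\cB$. If $n\le2K$, Markov's inequality gives $\Prob_0(0<F<8K)\ge\frac14\ge\frac12\Prob_0(F=0)$. If $n>2K$, then $\Prob_0(n+Y<K)\le\Prob_0(K\le n+Y\le2K)$. Therefore
\[
\Prob_0(F=0)\le\Prob_0(n+Y<K)+\frac{\E_0S^2}{K^2}\le\Prob_0(0<F<3K)+\frac{2\,\E_0S^2}{K^2}.
\]
Integrate and use Eq.~\eqref{eq:cost}.
\end{proof}

\subsection{Growth of the gap distribution}

\begin{proposition}\label{prop:gap}
$\bE[e^{-m};\cA]\le C\lambda$.
\end{proposition}

\begin{proof}
Let $\Lambda(d)=\int_{(d,\infty)}(d/u)^2\,\nu(du)$. By Eq.~\eqref{eq:c2},
\begin{equation}\label{eq:Lambda}
\bE[(m+4)^{-2};\cA]\le C(\lambda+\Lambda(d)).
\end{equation}
For every $\eta>0$ we have $\tail(m-3)\le C_\eta\psi(m)+\eta(m+4)^{-2}$. Also $\bP(\cB,H>1)\le\Eh$. Taking $\eta$ small in combination with Eqs.~\eqref{eq:cost}, \eqref{eq:c1} and~\eqref{eq:Lambda} gives
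\[
\nu((d,2d])\le C\lambda+\tfrac14\Lambda(d).
\]
Since $\Lambda(d)\le\frac14\Lambda(2d)+\nu((d,2d])$, it follows that $\Lambda(d)\le\frac13\Lambda(2d)+C\lambda$.

Let $t_+(d)$ be the largest value of $t$ among the scales with a given $d$. It is nondecreasing, so $r(d)=\Lambda(d)t_+(d)/d$ satisfies $r(d)\le\frac23r(2d)+C$ for small $d$. Iterating gives $\limsup_{d\to0}r(d)\le3C$. Thus $\Lambda(d)\le C'\lambda$, and Eq.~\eqref{eq:Lambda} concludes the proof.
\end{proof}

The next lemma says that contact changes cannot be concentrated on rare Gaussian fluctuations.

\begin{lemma}\label{lem:select}
For every $\eta>0$ and every fresh Gaussian $Z'$,
\begin{equation}\label{eq:select}
\bE[F|Z'|;\cA]\le\eta\lambda+C_\eta\bE[F;\cA]\le2\eta\lambda+C'_\eta z .
\end{equation}
The mirror image holds provided that the mirror image of Proposition~\ref{prop:gap} does.
\end{lemma}

\begin{proof}
Use $|Z'|\le r+(|Z'|-r)_+$ with $r=\beta+\eta m/4$. The first term contributes at most $\beta\,\bE[F;\cA]+\frac\eta4\bE[mn]$. The second contributes at most $(2\Ef\,\bE[\psi(r);\cA])^{1/2}$. Now $\psi(r)\le C_\eta e^{-\beta^2/2}e^{-m}$, so Proposition~\ref{prop:gap} makes the second contribution at most $\eta\lambda/2$ for large $\beta$. The last inequality in Eq.~\eqref{eq:select} follows from $\bE[F;\cA]\le\sqrt{z\Ef}$.
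\end{proof}

\subsection{Growth of the force distribution}

The proof of Proposition~\ref{prop:gap} used that $\lambda$ at most doubles when $d$ doubles. We have no such bound yet in terms of $t$. The following lemma is a substitute.

\begin{lemma}\label{lem:window}
There are absolute constants $\vartheta\in(0,1)$ and $K_0\ge5$ such that, whenever $t_1=\vartheta t$,
\[
\lambda\le C\big(\lambda_1+\cP(K_0t_1)\big),\qquad\lambda_1=d_1/t_1 .
\]
\end{lemma}

\begin{proof}
Let $\vartheta=(1-\eta^2)^{1/2}$, with $\eta\le\frac12$ to be chosen. If $d_1>\eta d$, then $\lambda\le\lambda_1/\eta$.

Suppose $d_1\le\eta d$. In Lemma~\ref{lem:cov} we have $\varsigma=\eta$, so $|\varrho|\le3\eta$. Equations~\eqref{eq:Bf} and~\eqref{eq:select} then give
\[
\Ef\le C\eta\lambda+C_\eta z .
\]
Using $|Y'|\le n+(|Y'|-n)_+$ and Eq.~\eqref{eq:cost}, we also have
\[
\bE[H|Y'|;\cB]\le\bE[mn]+\big(2\Eh\,\bE[\psi(n);\cB]\big)^{1/2}\le C\lambda .
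\]
Insert these bounds, Eq.~\eqref{eq:select} and $\Eh\le C\lambda$ in Eq.~\eqref{eq:cov}. The result is $\lambda/2\le C\sqrt\eta\,\lambda+C_\eta z$. Fixing $\eta$ small gives $z\ge c\lambda$. Lemma~\ref{lem:z}, with $K$ large, now gives $\lambda\le C\cP(8Kt)$.
\end{proof}

\begin{proposition}\label{prop:force}
$\bE[e^{-n};\cB]\le C\lambda$.
\end{proposition}

\begin{proof}
\emph{A recursion.} By Eq.~\eqref{eq:c1} and Proposition~\ref{prop:gap}, $\bP(\cA,H=0)\le C\lambda$. The mirror images of Eqs.~\eqref{eq:c1} and~\eqref{eq:c2} therefore give
\begin{align}
\cP(K_0t)&\le C\lambda+\bE[\tail(n-K_0-1);\cB],\notag\\
\bP(\cB,n\le j)&\le C\big(\lambda+\cP(5jt)\big)\qquad(j\ge1).\label{eq:nj}
\end{align}
For $n\le J$ and $J\ge1$ we have $\tail(n-K_0-1)\le e^{CJ}\tail(n+1)\le e^{CJ}\psi(n)$. This follows from $-(\log\tail)'(r)\le1+r_+$. Use Eq.~\eqref{eq:cost} on $\{n\le J\}$, and Eq.~\eqref{eq:nj} on each set $\{j-1<n\le j\}$ with $j>J$. For every integer $J$ larger than an absolute constant, we get
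\[
\cP(K_0t)\le e^{CJ}\lambda+\sum_{j>J}e^{-j^2/4}\,\cP(5jt).
\]
This holds for all $t$ below a threshold $t_*$ that does not depend on $J$.

Let $\lambda_-(t)$ be the smallest value of $\lambda$ among the scales with a given $t$. Put
\[
X(t)=\lambda_-(t)+\cP(K_0t)\quad(t\le t_*),\qquad X(t)=\varphi\quad(t>t_*).
\]
Let $i(j)=\lceil\log j/\log(1/\vartheta)\rceil\le C\log j$. Then $\cP(5jt)\le X(\vartheta^{-i(j)}t)$. Together with Lemma~\ref{lem:window}, this gives, for $t\le t_*$,
\begin{equation}\label{eq:rec}
X(t)\le e^{C_1J}\lambda_-(t)+\sum_{j>J}e^{-j^2/4}X(\vartheta^{-i(j)}t),\qquad
\lambda_-(t)\le C_2X(\vartheta t).
\end{equation}

\emph{Solving the recursion.} For $\Delta>1$ let $J=\lceil(\log\Delta)^{2/3}\rceil$. If $j>J$, then $\log\Delta\le j^{3/2}$. So there is an absolute $\Delta_0$ such that, for all $\Delta\ge\Delta_0$, this $J$ is admissible in Eq.~\eqref{eq:rec} and
\[
\sum_{j>J}e^{-j^2/4}\Delta^{i(j)}\le\tfrac14,\qquad 2C_2e^{C_1J}\le\sqrt\Delta .
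\]
Let $D(t)=X(t/\vartheta)/X(t)$. Suppose that $t\le t_*$ and that $D\le\Delta$ on $[t,\infty)$. The sum in Eq.~\eqref{eq:rec} is then at most $X(t)/2$, and so $D(\vartheta t)\le\sqrt\Delta$. The function $D$ is bounded on $[\vartheta t_*,\infty)$. Induction over the intervals $[\vartheta^kt_*,\infty)$ shows that it is bounded on $(0,\infty)$.

Let $\Delta_*=\limsup_{t\to0}D(t)$, and repeat the argument with $\Delta=\max(\Delta_*,\Delta_0)$. By dominated convergence, the sum in Eq.~\eqref{eq:rec} is again at most $X(t)/2$ for small $t$. Hence $\Delta_*\le\sqrt\Delta$, so $\Delta_*\le\Delta_0$. With $\Delta=\Delta_0$, the same estimate gives $X(t)\le C\lambda_-(t)$ for small $t$.

Finally, Eq.~\eqref{eq:nj} and dominated convergence give
\[
\bE[e^{-n};\cB]\le C\lambda+C\sum_{j\ge1}e^{-j}X(\vartheta^{-i(j)}t)\le C\lambda+C'X(t)\le C''\lambda. \qedhere
\]
\end{proof}

\section{Contact changes}\label{sec:changes}

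Lemma~\ref{lem:select} now holds together with its mirror image. We write $A\asymp B$ when $A/B$ is bounded above and below by positive absolute constants.

\begin{proposition}\label{prop:key}
At all small scales,
\begin{equation}\label{eq:key}
\cG(d)\asymp\cP(t)\asymp z\asymp d/t .
\end{equation}
Moreover $\cG(2u)\le C\cG(u)$ and $\cP(2u)\le C\cP(u)$ for small $u$.
\end{proposition}

\begin{proof}
By Eq.~\eqref{eq:c1}, its mirror image, and Propositions~\ref{prop:gap} and~\ref{prop:force},
\[
\bP(\cA,H\le K)+\bP(\cB,F\le K)\le C_K\lambda .
\]
A constraint with $h>0$ has $F=0$, and one with $f>0$ has $H=0$. Hence
\[
z\le C\lambda,\qquad\cG(Kd)+\cP(Kt)\le C_K\lambda .
\]

Conversely, Eq.~\eqref{eq:Bh} and the mirror image of Eq.~\eqref{eq:select} give $\Eh\le C\eta\lambda+C_\eta z$. Insert this in Eq.~\eqref{eq:cov} with $\tau_1=0$, and use Eq.~\eqref{eq:select} and its mirror image on the first two terms. We get $\lambda/2\le C\sqrt\eta\,\lambda+C_\eta z$. So $z\ge c\lambda$.

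Lemma~\ref{lem:z} now gives $\cG(K_1d)\ge c\lambda$ and $\cP(K_1t)\ge c\lambda$ for an absolute $K_1$. Comparing with the upper bounds at $K=2K_1$ proves the doubling inequalities. These allow us to replace $K_1$ by $1$.
\end{proof}

To compare quantiles, we must also exclude that all this mass sits far below the current scale.

\begin{lemma}\label{lem:shell}
There is an absolute $\delta\in(0,1)$ such that, at all small scales,
\[
\nu([\delta d,d/\delta])+\nu([-t/\delta,-\delta t])\ge\delta^2\lambda .
\]
\end{lemma}

\begin{proof}
Suppose that the inequality fails. For $U=H$ or $U=F$, and any event $\mathcal C$, splitting at $U=\delta$ and $U=1/\delta$ gives
\[
\bE[U;\mathcal C]\le\delta\,\bP(\mathcal C,U>0)+\delta\lambda+\delta\,\bE[U^2;\mathcal C].
\]
So $\bE[F;\cA]+\bE[H;\cB]\le C\delta\lambda$. By Lemma~\ref{lem:select}, the three quantities $\bE[F|Z'|;\cA]$, $\bE[H|Y'|;\cB]$ and $\bE[H|Z|;\cB]$ are each at most $(\eta+C_\eta\delta)\lambda$.

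Let $\cA_J=\cA\cap\{m\le J\}$. Both $\bP(\cA_J)$ and $\bE[H^2;\cA_J]$ are at most $C_J\lambda$. Hence $\bE[H;\cA_J]\le C_J\delta\lambda$, and H\"older's inequality gives
\[
\bE[H|Z|;\cA_J]\le\bE[H;\cA_J]^{1/2}\,\bE[H^2;\cA_J]^{1/4}\,\bE[Z^4;\cA_J]^{1/4}\le C_J\sqrt\delta\,\lambda .
\]
On $\cA_J$, the bound $\E_0R^2\ge1-2\E_0[HZ]$ gives
\[
\pi\le\tfrac12\le\tfrac12\E_0R^2+\E_0[H|Z|].
\]
On $\cA\setminus\cA_J$ we use $\pi\le\frac14\E_0R^2+\tail(m-2)$ and $\tail(m-2)\le Ce^{-J}e^{-m}$. Integrating,
\[
\bP(\cA,h=0)\le\tfrac12\bE[R^2;\cA]+\big(C_J\sqrt\delta+Ce^{-J}\big)\lambda .
\]
Equation~\eqref{eq:Bh} now gives $\Eh\le C(C_J\sqrt\delta+e^{-J}+\eta+C_\eta\delta)\lambda$.

Choose $\eta$ small and $J$ large, and then $\delta$ small. The right side of Eq.~\eqref{eq:cov}, with $\tau_1=0$, is then less than $\lambda/2$. This is a contradiction.
\end{proof}

\section{Putting it together}\label{sec:together}

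\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) was proved in Sec.~\ref{sec:one}. Let $0<\tau_1<\tau$ be small scales, and put
\[
\mathcal N(\tau)=\cG(d/\delta)+\cP(t/\delta)\asymp\lambda .
\]
Since $\lambda\asymp\cP(t)$ and $d=\lambda t$, we have $d_1/d\le Ct_1/t$. So $t_1\le ct$ implies both $d_1\le\delta^2d$ and $t_1\le\delta^2t$. In that case Lemma~\ref{lem:shell} gives $\mathcal N(\tau_1)\le(1-c)\mathcal N(\tau)$.

Iterate this inequality, and also the doubling inequality for $\cP$. We obtain absolute exponents $0<\beta_0\le\beta_1$ such that
\begin{equation}\label{eq:pt}
c\Big(\frac{t_1}t\Big)^{\beta_1}\le\frac{\lambda_1}\lambda\le C\Big(\frac{t_1}t\Big)^{\beta_0}.
\end{equation}
Substituting $t=d/\lambda$ gives
\begin{equation}\label{eq:pd}
c\Big(\frac{d_1}d\Big)^{\beta_1/(1+\beta_1)}\le\frac{\lambda_1}\lambda\le C\Big(\frac{d_1}d\Big)^{\beta_0/(1+\beta_0)}.
\end{equation}
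Fix $\tau$ and let $\tau_1\to0$. Together with Eq.~\eqref{eq:key}, these bounds give part (iii). The prefactors are absorbed by slightly decreasing $\alpha_0$.

The function $\lambda(\tau)$ is continuous and positive, and tends to zero. So each small $q$ equals $\lambda$ at some small scale. By Eqs.~\eqref{eq:key}, \eqref{eq:pt} and~\eqref{eq:pd}, there is an absolute $K$ such that
\[
\cG(d/K)<q\le\cG(Kd),\qquad\cP(t/K)<q\le\cP(Kt).
\]
Thus $\mathsf h(q)\asymp d=qt\asymp q\,\mathsf f(q)$, which is part (ii).

By part (iii), the two laws in part (iv) can hold only with $0<\alpha<1$ and $-1<\theta<\infty$. They are then equivalent to $\mathsf h(q)=q^{1/(1-\alpha)+o(1)}$ and $\mathsf f(q)=q^{1/(1+\theta)+o(1)}$, respectively. By part (ii), each implies the other, with
\[
\frac1{1-\alpha}=1+\frac1{1+\theta}.
\]
This is Eq.~\eqref{eq:wyart}.
\end{proof}

\begin{remark}\label{rem:PZ}
The following formal comparison is not used in the proof. In the fullRSB solution the gap increment is proportional to $1-\mathsf F$ and the force increment to $-\mathsf F$, where $\mathsf F$ is the Fisher--KPP function of~\cite{PZ}. The covariance in Eq.~\eqref{eq:r2} is then governed by the average of $\mathsf F(1-\mathsf F)$, which is the integral $K$ of that paper.

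With $y=1/(dt)$, the fullRSB exponents $a,b,c$ correspond to $d\sim y^{-b}$, $\lambda\sim y^{-c}$ and $z\sim y^{a-b}$. The identity $d^2=\lambda/y$ is $b=(1+c)/2$. The estimate $z\asymp\lambda$ is $b-a=c$, that is, $a+b=1$.
\end{remark}

\section{Existence of jamming protocols}\label{sec:langevin}

\begin{proof}[Proof of Theorem~\ref{thm:langevin}]
Constants in this proof may depend on $\varphi$. Write $g=\mathbf 1+Gx$, $h=g_+$ and $f=g_-/\Pi$. Then
\begin{equation}\label{eq:res}
G^Tf+x=-\nabla\cH,\qquad Gx+\mathbf 1-h=-\Pi f .
\end{equation}

\emph{A good event.} Let $\Omega$ be the event that, for all $x\in\Real^N$ and $y\in\Real^M$,
\[
|Gx|\le C|x|,\qquad|(Gx)_-|\ge c|x|,\qquad|y|\le C\big(N^{-1/2}|y|_1+|G^Ty|\big).
\]
We claim that $\Prob(\Omega)\to1$. The first bound is standard. For the others we use Gordon's inequality~\cite{Gordon}. For compact subsets $E,E'$ of the unit spheres, it states that
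\[
\E\min_{x\in E}\max_{y\in E'}y\cdot\xi x\ge\omega(E')-\omega(E),
\]
where $\omega$ is the Gaussian width. The min--max is $1$-Lipschitz in $\xi$, so it concentrates.

For the second bound, take $E$ to be the whole sphere and $E'$ its analogue in $\Real^M$ restricted to the negative orthant. The difference of widths is $(\sqrt{\varphi/2}-1+o(1))\sqrt N$, and $\varphi>2$. For the third, apply the inequality to $\xi^T$, with $E=\{|y|=1,\ |y|_1\le\delta\sqrt N\}$ and $E'$ the whole sphere. For every $r>0$ we have $\omega(E)\le r\delta\sqrt N+\sqrt{2M\psi(r)}$. This is less than $\sqrt N/4$ for large $r$ and small $\delta$.

On $\Omega$, and for small $\Pi$, we have $\cH(x)\ge|x|^2/2-M/(2\Pi)$.

\emph{Entropy dissipation.} Let $\rho_s$ be the density of $x(s)$ given $G\in\Omega$. The free energy $\int(\cH+T\log\rho_s)\rho_s$ decreases at the rate
\[
I_s=\int|\nabla\cH+T\nabla\log\rho_s|^2\rho_s .
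\]
This quantity is used as a measure of stationarity in~\cite{BCESZ}. The free energy starts below $CN/\Pi$. It stays above $-T\log\int e^{-\cH/T}\ge-CN/\Pi$. Hence $\E[I_s;\Omega]\le T^2N$ outside a fraction $C/(\Pi T^2s_*)\to0$ of the times. Fix such a time.

Let $U$ be a locally Lipschitz vector field such that $U$ and $\nabla U$ grow at most linearly. Integration by parts gives
\begin{equation}\label{eq:ibp}
\E[U\cdot\nabla\cH;\Omega]\le T\,\E[\operatorname{div}U;\Omega]+T\sqrt N\,\E[|U|^2;\Omega]^{1/2}.
\end{equation}
Take $U=\nabla\cH$, whose divergence is at most $CN/\Pi$. Then $\gamma^2=N^{-1}\E[|\nabla\cH|^2;\Omega]$ satisfies $\gamma^2\le CT/\Pi+T\gamma$. So $\gamma\le C\Pi^4$.

\emph{The Maxwell count.} Let $\chi$ equal $\Pi^{-2}$ on $(-\infty,0]$, vanish on $[\Pi,\infty)$, and be linear in between. Put
\[
D=\operatorname{diag}\chi(g_\mu),\qquad A=(I+G^TDG)^{-1},\qquad U=A\nabla\cH .
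\]
Then $U\cdot\nabla\cH\ge0$ and $|U|\le|\nabla\cH|$. Almost everywhere,
\[
\operatorname{div}U=\operatorname{tr}(A\nabla^2\cH)-\sum_\mu\chi'(g_\mu)\,(GAG^T)_{\mu\mu}\,(GU)_\mu .
\]
The sum is at most $C\Pi^{-3}\sqrt N|\nabla\cH|$ in absolute value. Since $\nabla^2\cH\preceq\Pi\,G^TDG-I$,
\[
\operatorname{tr}(A\nabla^2\cH)\le\Pi N-\operatorname{tr}A\le\Pi N-N+\#\{\mu:g_\mu<\Pi\}.
\]
Equation~\eqref{eq:ibp} therefore gives
\begin{equation}\label{eq:maxwell}
N^{-1}\E\,\#\{\mu:g_\mu<\Pi\}\ge\Prob(\Omega)-C\Pi\to1 .
\end{equation}

\emph{Bounds.} We have $x\cdot\nabla\cH=\Pi|f|^2+|f|_1-|x|^2$, and $\Pi|f|\ge c|x|-\sqrt M$ on $\Omega$. Consider the event $\Omega\cap\{|\nabla\cH|\le\sqrt N\}$. On it, these relations give $|x|\le C\sqrt N$ for small $\Pi$, and then $|f|_1\le CN$. The third bound defining $\Omega$, with Eq.~\eqref{eq:res}, gives $|f|\le C\sqrt N$. Thus $|w|\le C\sqrt N$ as well.

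\emph{Lipschitz dependence.} Fix an initial condition and a noise with $|x(0)|\le2\sqrt N$ and $\sup_{s\le s_*}|B(s)|\le2\sqrt{Ns_*}$. These bounds hold with probability tending to one. On the convex set $\{\|G\|_{\rm op}\le C\}$, Gronwall's lemma shows that $(x(s),w(s))$ is Lipschitz in $\xi$. The constant is $e^{Cs_*/\Pi}=N^{o(1)}$.

For fixed $G\in\Omega$, the same bound holds for the dependence on $x(0)$ and on Cameron--Martin shifts of $B$. Apply Gaussian concentration to a $\Pi^{-1}$-Lipschitz smoothing of the count in Eq.~\eqref{eq:maxwell}, and Markov's inequality to $|\nabla\cH|^2$. For all initial conditions and noises outside a set of vanishing probability, we obtain
\[
\bP(w<2\Pi)\ge1-o(1),\qquad N^{-1}\E[|\nabla\cH|^2;\Omega]\to0,
\]
where the averages are now over $G$ alone.

Finally, project $\xi$ onto the convex set above, and project $x$ and $w$ onto balls of radius $C\sqrt N$. These projections are $1$-Lipschitz, and they change the output only on an event of vanishing probability. Both residuals in Eq.~\eqref{eq:res} now tend to zero in $\|\cdot\|$. Along a subsequence the law of $w$ converges, its limit satisfies (J4), and $\|x\|\to r$. We have $r>0$, because each contact has $(Gx)_\mu\le-\frac12$. Dividing $(x,w)$ by $r$ gives (J1)--(J4) with $\sigma=-1/r$.
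\end{proof}

\section{Discussion and outlook}

For Lipschitz protocols in the perceptron, Wyart's bound is always saturated. The mechanism has two parts. The contacts absorb all the freedom available to the configuration, so the remaining gaps and forces must fluctuate as Gaussians. Force balance then fixes the number of contacts that change during such a fluctuation. Neither part refers to a Gibbs measure, and the only stability input is the Maxwell count. This explains, within the model, why the relation does not depend on the preparation.

Several questions are left open.

(i) \emph{The values of the exponents.} Theorem~\ref{thm:main} confines $(\alpha,\theta)$ to a compact arc of the curve in Eq.~\eqref{eq:wyart}. We do not know whether other points than the fullRSB one occur, and we have not tried to optimize $\alpha_0$.

(ii) \emph{The fullRSB equations.} The question of Parisi and Zamponi is answered here for the scaling relation and for the existence of a singularity. It is not answered for the full equations. In the fullRSB solution the infinitesimal increments of $Z$ and $Y$ are perfectly anticorrelated, while our proof allows any correlation. One may ask whether stability against extensive rearrangements forces this anticorrelation.

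(iii) \emph{Spheres.} The perceptron entered the proof through Sec.~\ref{sec:three}. Analogues of Lemma~\ref{lem:gauss} and Proposition~\ref{prop:three} are what would be needed to treat spheres in high dimension.

\end{document}
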